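\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\title{On the Constant-Gap Capacity Region of the Gaussian Interfering Multiple Access Channel and Its Gap--Outage Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constant-gap capacity results that rest on interference alignment often exclude an outage set of channel gains. For the Gaussian interfering multiple access channel with two symmetric cells of two users, Fritschek and Wunder found the sum capacity to within $2\log(1/\delta)+O(1)$ bits, outside a set of measure $\delta$ that depends on the link strengths. We study the real two-cell channel with any fixed number $K\ge2$ of users per cell, in which every link has its own gain $h2^n$, with fine gain $h\in(1,2]$ and integer strength $n\ge0$. We show that an explicit polytope approximates the entire capacity region to within $\frac12\log(1/\delta)+O(\sqrt{\log(2/\delta)})$ bits in total, with constants depending only on $K$. This holds outside a single set of fine gains of measure at most $\delta$, which serves all link strengths at once. In the worst case over the link strengths the factor $\frac12$ is optimal, already for the symmetric sum capacity. We also determine the worst-case gap for every choice of fine gains, up to multiplicative and additive constants. It is finite if and only if the direct-to-cross gain ratios in each cell form a Diophantine vector.
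\end{abstract}

\section{Introduction}
Two cells whose uplinks share a frequency band form a Gaussian interfering multiple access channel (G-IMAC). With one user per cell this is the interference channel, whose capacity region Etkin, Tse and Wang \cite{ETW} found to within one bit. With several users per cell, signals can be made to overlap at the foreign receiver while staying separable at their own \cite{SuhTse}. On a constant single-antenna channel such alignment has to use the signal scale, either through power layers \cite{BPT} or through the arithmetic of the gains \cite{Motahari}. Arithmetic also enters the converse, since rational gains can reduce the degrees of freedom \cite{EO,WSV}. Niesen and Maddah-Ali \cite{NMA} therefore proposed to approximate capacity outside an outage set of small measure, and did so for the X-channel. Ordentlich, Erez and Nazer \cite{OEN} obtained a result of this type for the symmetric $K$-user interference channel.

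The closest work to ours is by Fritschek and Wunder \cite{FW}, who carried the method of \cite{NMA} over to the G-IMAC. They consider two users per cell, symmetric cells and a common strength for all cross links. For each choice of strengths, their Theorem~7 gives an outage set of measure at most $\delta$ outside which the sum capacity lies between $D-2\log(c_2/\delta)$ and $D+c_3$, with $D$ as in \eqref{eq:D} below. Other results cover particular regimes: strong interference \cite{CSBP}, the regime in which it is optimal to treat inter-cell interference as Gaussian noise \cite{JC}, and networks in which only one user per cell interferes \cite{PV}. This leaves three questions. What is the approximate capacity region for arbitrary link strengths? Does a fixed channel stay within a bounded gap as the strengths vary? How fast must the gap grow as $\delta\to0$?

\subsection{Contributions}
We address these questions for two cells with $K\ge2$ users each. We give a polytope that depends only on the link strengths and that, up to a constant, contains the capacity region. We show that it is achievable to within $(\frac12+o(1))\log(1/\delta)$ bits in total, outside an outage set that does not depend on the strengths. The factor $\frac12$ cannot be lowered. Thus \cite[Theorem~7]{FW} is extended to the whole region, to asymmetric links and to more users, and it is strengthened in its own setting. We also identify exactly those fine gains for which the gap stays bounded over all strengths. We do not optimize the constants that depend on $K$.

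The main new step is to spread every aligned layer over several short streams with randomly chosen amplitudes. The randomness needed to separate signals is then supplied by the code, and the channel only has to avoid near-exact integer relations. Several ingredients are borrowed. We normalize by the cross gains as in \cite{NMA,FW}. Sums of scaled integer constellations come from real interference alignment \cite{Motahari}, and discrete inputs with interference treated as noise are studied in \cite{DTD}. Varying a parameter of the input in place of the channel is an idea that Stotz and B\"olcskei \cite{SB} used for degrees of freedom. Our averaging step is a discrete form of Kaufman's projection argument \cite{Kaufman}. The converse for nearly dependent gains follows the additive-combinatorial approach of \cite{EO,WSV}.

\subsection{Organization}
Section~\ref{sec:model} defines the channel and the polytope, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:analysis} contains the achievable scheme and the upper bounds. Section~\ref{sec:gap} turns them into bounds on the gap, and Section~\ref{sec:half} shows that the factor $\frac12$ is needed. The counting and measure estimates are proved in the appendices.

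\section{System Model}\label{sec:model}
\subsection{Notation}
Logarithms are to base two, and $x^+=\max\{x,0\}$. For a cell $i\in\{1,2\}$, the other cell is $\bar i$. The maximum norm is $\|\cdot\|$, and floors of vectors are taken entrywise. Entropy is $H$ and differential entropy is $\mathsf h$. The letter $c$ denotes a positive constant that depends only on $K$ and may change from one occurrence to the next. Since the geometric law maximizes entropy for a given mean, every integer random variable $Q$ satisfies
\begin{equation}\label{eq:int}
H(Q)\le\log(1+\E|Q|)+3 .
\end{equation}

\subsection{The Gaussian Interfering Multiple Access Channel}
Each cell has $K\ge2$ users. Receiver $i$ observes
\begin{equation}
y^i=\sum_{k=1}^K h^i_{ik}2^{a_{ik}}x_{ik}+\sum_{k=1}^K h^i_{\bar ik}2^{b_{\bar ik}}x_{\bar ik}+z^i ,
\end{equation}
where the noise $z^i\sim\mathcal N(0,1)$ is independent over time and each real input has average power at most one. User $k$ of cell $i$ sends an independent message of rate $R_{ik}$ to receiver $i$. As in \cite{NMA,FW}, the gains are known everywhere and are split into \emph{fine gains} $\bh\in(1,2]^{4K}$ and \emph{strengths} $\bn=(a_{ik},b_{ik})\in\mathbb N_0^{4K}$. Every gain larger than one has this form. We write $\cC(\bh,\bn)$ for the capacity region under average error probability and $C_\Sigma(\bh,\bn)$ for the sum capacity. Measure always means Lebesgue measure on $(1,2]^{4K}$.

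The ratio of the direct gain of a user to its cross gain is
\begin{equation}
\lambda_{ik}:=\theta_{ik}2^{\Delta_{ik}},\qquad\text{where}\quad
\theta_{ik}:=h^i_{ik}/h^{\bar i}_{ik}\in(\tfrac12,2),\quad \Delta_{ik}:=a_{ik}-b_{ik}.
\end{equation}
We collect these numbers in vectors $\bl_i,\bt_i\in\mathbb R^K$.

\subsection{The Layered Rate Region}
Given $\bn$, number the users of each cell so that $b_{i1}\le\dots\le b_{iK}$, keeping ties in their given order, and put $b_{i0}:=0$. User $k$ has layers $j=0,\dots,k$. Layer $j$ reaches the foreign receiver at level $b_{ij}$, and hence its own receiver at level
\[
t_{ikj}:=b_{ij}+\Delta_{ik}.
\]
Let $\cP(\bn)$ be the set of tuples $R_{ik}=\sum_{j=0}^k r_{ikj}$ for which there are numbers $r_{ikj}\ge0$ and $s_{i1},\dots,s_{iK}\ge0$ such that, for $i=1,2$,
\begin{align}
r_{ikj}&\le s_{ij} &&\text{for }1\le j\le k\le K,\label{eq:align}\\
\sum_{(k,j):\,t_{ikj}\le\tau}r_{ikj}+\sum_{j\ge1:\,b_{\bar ij}\le\tau}s_{\bar ij}&\le\tau &&\text{for all }\tau\ge0.\label{eq:mac}
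\end{align}
By \eqref{eq:align}, an aligned layer costs the foreign receiver only the largest of its rates. Condition \eqref{eq:mac} is a multiple access constraint on the layers. It need only be checked at $\tau=0$ and at the nonnegative levels, so $\cP(\bn)$ is a polytope described by $O(K^2)$ variables and inequalities. It is closed under decreasing rates. We measure the loss of all users together, by the \emph{gap} and the \emph{worst-case gap}
\begin{equation}
\Gamma(\bh,\bn):=\max_{\bR\in\cP(\bn)}\ \min_{\bR'\in\cC(\bh,\bn)}\ \sum_{i,k}|R_{ik}-R'_{ik}|,\qquad
\Gamma^*(\bh):=\sup_{\bn}\Gamma(\bh,\bn).
\end{equation}

\subsection{Cancellation among the Gain Ratios}
Let $\prec$ order the users of cell $i$ by increasing $\lambda_{ik}$, with ties broken by a fixed rule. The \emph{pivot} of a nonzero vector is the $\prec$-last index in its support. For an integer $m\ge1$, define
\begin{equation}\label{eq:psi}
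\psi_{ik}(m):=\max\Big\{\log\frac{\lambda_{ik}}{|\bq\cdot\bl_i|}:\ \bq\in\mathbb Z^K\text{ has pivot }k,\ \|\bq\|\le2^m\Big\}\in[0,\infty].
\end{equation}
This is the number of leading bits of $\lambda_{ik}$ that can be cancelled with $m$-bit coefficients. Put
\begin{equation}
\Psi_i(m):=\sum_{k}\psi_{ik}(m),\qquad \omega(\bh):=\sup_{\bn,\,i,\,m}\frac{\Psi_i(m)}{m}.
\end{equation}
A vector $\bt\in\mathbb R^K$ is \emph{Diophantine} if there is an integer $\kappa\ge1$ with $|\bq\cdot\bt|\ge(2\|\bq\|)^{-\kappa}$ for all nonzero $\bq\in\mathbb Z^K$. For $K=2$ and positive entries, this says that the quotient of the entries is neither rational nor a Liouville number.

\section{Main Result}\label{sec:main}
We first give the results that hold for every choice of fine gains. We then state the constant-gap theorem with its outage set, and finally specialize to the symmetric channel of \cite{FW}.

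\subsection{Approximate Capacity Region for Fixed Fine Gains}
\begin{theorem}\label{thm:outer}
For all $\bh$ and $\bn$, if $\bR\in\cC(\bh,\bn)$, then the tuple with entries $(R_{ik}-K-3)^+$ lies in $\cP(\bn)$.
\end{theorem}
The proof is in Section~\ref{sec:upper}. By this theorem, any upper bound on $\Gamma$ gives a two-sided approximation of the capacity region.

\begin{theorem}\label{thm:fixed}
For every $\bh\in(1,2]^{4K}$,
\[
\omega(\bh)/c-1\ \le\ \Gamma^*(\bh)\ \le\ c\,(1+\omega(\bh)).
\]
Moreover, $\Gamma^*(\bh)<\infty$ if and only if both $\bt_1$ and $\bt_2$ are Diophantine.
\end{theorem}
The proof is in Section~\ref{sec:fixed}. The condition involves each cell separately, so arithmetic relations between the two cells play no role in it.

\subsection{Constant-Gap Capacity Region outside an Outage Set}
\begin{theorem}\label{thm:main}
(a) For every $\delta\in(0,1]$ there is a set $B\subset(1,2]^{4K}$ of measure at most $\delta$ such that, for all $\bh\notin B$ and all $\bn\in\mathbb N_0^{4K}$,
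\[
\Gamma(\bh,\bn)\le\tfrac12\log(1/\delta)+c\sqrt{\log(2/\delta)} .
\]
(b) For every $\delta\in(0,1)$ there is an $\bn$ such that $\Gamma(\bh,\bn)\ge\frac12\log(1/\delta)-c$ on a set of fine gains of measure larger than $\delta$.
\end{theorem}
Part (a) is proved in Section~\ref{sec:outage} and part (b) in Section~\ref{sec:half}. The set $B$ is chosen before $\bn$. By (b), letting it depend on $\bn$ would not improve the leading term in the worst case.

\subsection{Constant-Gap Sum Capacity for the Symmetric G-IMAC}
Let $K=2$. Call $\bn$ \emph{symmetric} if $a_{i1}=n_1\ge a_{i2}=n_2$ and $b_{ik}=n_I$ for all $i,k$. With $n_p:=(n_1-n_I)^+$, the approximation of \cite{FW} is $D:=\min\{D_1,\dots,D_5\}$, where
\begin{equation}\label{eq:D}
\begin{gathered}
D_1=n_p+n_I+\max(n_p,n_I),\qquad D_2=2n_p+\tfrac43n_I,\qquad D_3=2n_1,\\
D_4=2\max(n_2,n_p,n_I),\qquad D_5=n_p+n_I+\max(n_p,n_2).
\end{gathered}
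\end{equation}

\begin{theorem}\label{thm:sym}
Let $K=2$.

(a) For $\delta\in(0,1]$, all $\bh$ outside the set $B$ of Theorem~\ref{thm:main} and all symmetric $\bn$,
\[
D-\tfrac12\log(1/\delta)-c\sqrt{\log(2/\delta)}\ \le\ C_\Sigma\ \le\ D+20 .
\]

(b) For every $\delta\in(0,1)$ there is a symmetric $\bn$ such that $C_\Sigma\le D-\frac12\log(1/\delta)+c$ on a set of measure larger than $\delta$.

(c) For fixed $\bh$, the difference $D-C_\Sigma$ is bounded over all symmetric $\bn$ if and only if both $\theta_{11}/\theta_{12}$ and $\theta_{21}/\theta_{22}$ are irrational and not Liouville numbers.
\end{theorem}
The proof is in Section~\ref{sec:sym}. Since $\frac12\log(1/\delta)+c\sqrt{\log(2/\delta)}\le2\log(c_2/\delta)$ for a suitable constant $c_2$, part (a) contains \cite[Theorem~7]{FW}.

\section{Analysis of the G-IMAC}\label{sec:analysis}
\subsection{Achievable Scheme}
Both upper bounds on the gap come from the following lemma, in which the channel is fixed.

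\begin{lemma}\label{lem:ach}
Fix $\bh$ and $\bn$. Let $w\ge1$, $L_1,L_2\ge0$ and $L=L_1+L_2$. If $\Psi_i(m)\le L_i+wm$ for $i=1,2$ and all $m\ge1$, then
\[
\Gamma(\bh,\bn)\le\tfrac12L+c\,(w+\sqrt{wL}).
\]
\end{lemma}

The proof takes up this subsection. Set
\[
\xi:=w+\sqrt{wL},\qquad m_0:=1+\lfloor\sqrt{L/w}\rfloor,\qquad d:=\lceil2K^2(\xi+K+1)\rceil .
\]
Then $d\le c\xi$, and
\begin{equation}\label{eq:m0}
wm_0\le\xi,\qquad\Psi_i(m)\le(L/m_0+w)m\le\xi m\quad\text{for }m\ge m_0 .
\end{equation}
Fix $\bR\in\cP(\bn)$, together with numbers $r_{ikj}$ and $s_{ij}$ as in the definition of $\cP(\bn)$.

\subsubsection{Streams}
For a cell $i$ and a layer $j$, let $r^{(1)}<r^{(2)}<\cdots$ be the distinct positive values among the $r_{ikj}$, and let $r^{(0)}=0$. For each $p\ge1$ form a \emph{group} with user set and length
\[
T=\{k\ge j:r_{ikj}\ge r^{(p)}\},\qquad\ell=\lfloor(r^{(p)}-r^{(p-1)})/d\rfloor .
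\]
Discard groups of length zero. Summing over the groups of this cell and layer gives
\begin{equation}\label{eq:groups}
r_{ikj}-Kd\le\sum_{\text{groups with }k\in T}d\ell\le r_{ikj},\qquad\sum_{\text{groups}}d\ell\le s_{ij}\quad\text{if }j\ge1 .
\end{equation}
Each group consists of $d$ \emph{streams}, so there are at most $M:=2K(K+1)d$ streams in all. Stream $e$ has an amplitude $\gamma_e\in[1,2]$, to be chosen below. On it, every user $k\in T$ sends a symbol $u_{ek}$ that is uniform on $\{0,\dots,2^\ell-1\}$, and all symbols are independent. The input of user $k$ in cell $i$ is
\[
x_{ik}=\frac1{2Mh^{\bar i}_{ik}}\sum_e\gamma_e\,2^{b_{ij}-b_{ik}-\ell}\,u_{ek}.
\]
Here the sum is over the streams of that user, and $j$ and $\ell$ are the layer and the length of $e$. As $j\le k$, we have $|x_{ik}|\le1$.

\subsubsection{Alignment}
Fix a receiver $i$. Call the streams and groups of cell $i$ \emph{desired}, and those of cell $\bar i$ with $j\ge1$ \emph{interfering}. Then
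\begin{equation}\label{eq:rx}
2My^i=\sigma+\zeta+2Mz^i,\qquad\sigma:=\sum_e\gamma_ef_e(\bv_e).
\end{equation}
The sum is over the desired and interfering streams. The term $\zeta$ is layer $0$ of cell $\bar i$, and $|\zeta|\le2KM$. The linear forms $f_e$ are as follows.
\begin{itemize}
\item For a desired stream, $\bv_e=(u_{ek})_{k\in T}$ and $f_e(\bv)=2^{-\ell}\,\bv\cdot\bA$, where $A_k=\lambda_{ik}2^{b_{ij}}$. The difference of two values of $\bv_e$ lies in $\mathcal D_e:=\{\bv\in\mathbb Z^T:\|\bv\|<2^\ell\}$.
\item For an interfering stream, $\bv_e$ is the scalar $\sum_{k\in T}u_{ek}$ and $f_e(v)=2^{b_{\bar ij}-\ell}v$. The difference of two values lies in $\mathcal D_e:=\{v\in\mathbb Z:|v|<K2^\ell\}$.
\end{itemize}
For bookkeeping we attach \emph{items} to the groups. A desired group has one item for each $k\in T$, of level $\log A_k$. An interfering group has a single item, of level $b_{\bar ij}$. Every item of a group has weight $d\ell$. Write $t_\nu$ and $\rho_\nu$ for the level and weight of item $\nu$. Since $|\log A_k-t_{ikj}|<1$, conditions \eqref{eq:mac} and \eqref{eq:groups} give
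\begin{equation}\label{eq:W}
W(\tau):=\sum_{\nu:\,t_\nu\le\tau}\rho_\nu\le\tau+1\qquad\text{for }\tau\ge0 .
\end{equation}

\subsubsection{Counting Small Differences}
Let $J_e(\tau)$ be the number of $\bv\in\mathcal D_e$ with $|f_e(\bv)|\le2^\tau$. It is the same for the $d$ streams of a group. Call a group \emph{short} if it is desired and $\ell<m_0$. Call the other desired groups and all interfering groups \emph{regular}. The next two lemmas are proved in Appendix~\ref{app:count}. In both, the sums run over the items of the group of $e$.

\begin{lemma}\label{lem:long}
If $e$ belongs to a regular group, then for all $\tau$,
\[
d\log J_e(\tau)\le\sum_\nu\big(\rho_\nu-2(t_\nu-\tau)^+\big)^++cd .
\]
\end{lemma}

\begin{lemma}\label{lem:short}
There are $\eta_1,\eta_2\ge0$ with $\eta_1+\eta_2\le L_i+c\xi$ such that, for every stream $e$ of a short group and all $\tau$,
\[
d\log J_e(\tau)\le\frac12\sum_{\nu:\,t_\nu\le\tau+\eta_1}\rho_\nu+\frac12\sum_{\nu:\,t_\nu\le\tau+\eta_2}\rho_\nu+cd .
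\]
\end{lemma}

We use them to show that
\begin{equation}\label{eq:energy}
\sum_{\tau=0}^\infty2^{-\tau}\prod_eJ_e(\tau)\le2^{L_i/2+c\xi}.
\end{equation}
Put $\overline W(\tau):=\frac12W(\tau+\eta_1)+\frac12W(\tau+\eta_2)$. By \eqref{eq:W},
\begin{equation}\label{eq:Wbar}
\overline W(\tau)\le\tau+L_i/2+c\xi\qquad\text{for }\tau\ge0.
\end{equation}
Let $\mathcal T$ consist of $0$ and all the numbers $t_\nu$, $t_\nu-\eta_1$ and $t_\nu-\eta_2$. There are at most $c$ items, so $|\mathcal T|\le c$. The function $\overline W$ is a right-continuous step function with jumps only in $\mathcal T$.

Fix $\tau\ge0$. Let $\tau'$ be the maximum of $\tau$ and the levels of those items of regular groups whose term in Lemma~\ref{lem:long} is positive. These terms add up to at most the total weight of the regular items of level at most $\tau'$, minus $2(\tau'-\tau)$. The bound of Lemma~\ref{lem:short} is nondecreasing in $\tau$. Summing over the groups therefore gives
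\[
\log\prod_eJ_e(\tau)\le\overline W(\tau')-2(\tau'-\tau)+cd .
\]
If $\tau'>\tau$, then $\tau'\in\mathcal T$ and we apply \eqref{eq:Wbar} at $\tau'$. If $\tau'=\tau$, we apply it at the largest point of $\mathcal T\cap[0,\tau]$, where $\overline W$ has the same value as at $\tau$. In both cases
\[
\log\prod_eJ_e(\tau)-\tau\le L_i/2+c\xi-\operatorname{dist}(\tau,\mathcal T).
\]
Since $\sum_{\tau\in\mathbb Z}2^{-\operatorname{dist}(\tau,\mathcal T)}\le4|\mathcal T|$, this proves \eqref{eq:energy}.

\subsubsection{Choice of the Amplitudes}
Let $\hat J_i$ be the number of tuples $(\bv_e)\in\prod_e\mathcal D_e$ with $|\sum_e\gamma_ef_e(\bv_e)|<1$. Draw the $\gamma_e$ independently and uniformly from $[1,2]$. For a given tuple, let $\tau$ be the least nonnegative integer with $\max_e|f_e(\bv_e)|\le2^\tau$. The tuple is counted in $\hat J_i$ with probability at most $4\cdot2^{-\tau}$. This is trivial for $\tau=0$. For $\tau\ge1$, some $|f_e(\bv_e)|$ exceeds $2^{\tau-1}$, and we condition on all the other amplitudes. Hence $\E\hat J_i\le2^{L_i/2+c\xi}$ by \eqref{eq:energy}. By Markov's inequality we can fix amplitudes with $\hat J_i\le3\,\E\hat J_i$ at both receivers.

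\subsubsection{Decoding and Achievable Rate}
Any two values of the tuple $(\bv_e)$ with the same $\lfloor\sigma\rfloor$ differ by a tuple counted in $\hat J_i$. So at most $\hat J_i$ values are compatible with a given $\lfloor\sigma\rfloor$. By \eqref{eq:rx}, the integer $\lfloor\sigma\rfloor-\lfloor2My^i\rfloor$ has mean absolute value at most $cM$. Let $\mathbf u_{ik}$ be the tuple of all symbols of a user. With \eqref{eq:int} we get
\begin{equation}\label{eq:equiv}
H(\mathbf u_{i1},\dots,\mathbf u_{iK}\mid y^i)\le H(\lfloor\sigma\rfloor\mid y^i)+\log\hat J_i\le L_i/2+c\xi .
\end{equation}
Now use independent random codebooks with i.i.d.\ letters $\mathbf u_{ik}$. Each receiver decodes its own users successively and regards the letters of the other cell as part of a memoryless channel. This achieves
\[
R'_{ik}=I(\mathbf u_{ik};y^i\mid\mathbf u_{i1},\dots,\mathbf u_{i,k-1}).
\]
By \eqref{eq:groups}, $R'_{ik}\le H(\mathbf u_{ik})\le R_{ik}\le H(\mathbf u_{ik})+cd$. The chain rule and \eqref{eq:equiv} then give $\sum_k|R_{ik}-R'_{ik}|\le L_i/2+c\xi$. Adding the two cells proves Lemma~\ref{lem:ach}.\hfill$\blacksquare$

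\subsection{Upper Bounds}\label{sec:upper}
Consider a code of block length $N$. Below, $U$, $V$ and $Q$ are functions of the messages, and $Z$ is an independent standard Gaussian vector in $\mathbb R^N$. For $U$ with values in $\mathbb R^N$ and real $t$, let
\[
F_U(t):=\tfrac1NI(U;U+2^tZ)=\tfrac1N\mathsf h(U+2^tZ)-\tfrac1N\mathsf h(Z)-t .
\]
This is the rate that $U$ carries above level $t$. Tracking information across noise levels is familiar from \cite{GSV}, and the following properties are standard.

\begin{lemma}\label{lem:F}
\begin{enumerate}
\item[(i)] For $t\le t'$ we have $0\le F_U(t)-F_U(t')\le t'-t$. For $\alpha>0$ we have $F_{\alpha U}(t)=F_U(t-\log\alpha)$.
\item[(ii)] If $U$ and $V$ are independent, then $F_U\le F_{U+V}\le F_U+F_V$, and $F_{U+V}-F_U$ is nonincreasing.
\item[(iii)] If $\hat U$ is a function of $Q$ and $\E\|U-\hat U\|_2^2\le N\alpha^2$, then $F_U(t)\le H(Q)/N+\frac12\log(1+2^{-2t}\alpha^2)$.
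\item[(iv)] If $Q\in\mathbb Z^N$ and $\|Q-U\|\le2$, then $H(Q)/N\le F_U(0)+c$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Adding independent noise lowers the mutual information and raises the differential entropy. The scaling rule is immediate. (ii) We have $F_{U+V}(t)-F_U(t)=\frac1NI(V;U+V+2^tZ)$, and data processing gives the claims. (iii) We have $\mathsf h(U+2^tZ)\le H(Q)+\mathsf h(U-\hat U+2^tZ)$, and Gaussians maximize entropy. (iv) Use $H(Q)\le I(U;U+Z)+H(Q-\lfloor U+Z\rfloor)$, and apply \eqref{eq:int} to each coordinate.
\end{proof}

Let $X_{ik}\in\mathbb R^N$ be the codeword of a user, and put
\[
V_{ik}:=h^{\bar i}_{ik}2^{b_{ik}}X_{ik},\qquad S_i:=\sum_kV_{ik},\qquad U_{iT}:=\sum_{k\in T}\lambda_{ik}V_{ik},\qquad U_i:=U_{i\{1,\dots,K\}}.
\]
Receiver $i$ observes $U_i+S_{\bar i}$ in unit noise. For $\bR\in\cC(\bh,\bn)$ and $\epsilon\in(0,1]$, Fano's inequality provides a code with $H(V_{ik})\le NR_{ik}$ and, for all $i$ and $T$,
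\begin{align}
\sum_kR_{ik}&\le F_{U_i+S_{\bar i}}(0)-F_{S_{\bar i}}(0)+\epsilon,\label{eq:fano1}\\
\sum_{k\in T}R_{ik}&\le F_{U_{iT}}(0)+\epsilon.\label{eq:fano2}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
We read the layer rates off the code. With $j\ge1$, set
\[
r_{ik0}=R_{ik}-F_{V_{ik}}(0),\qquad r_{ikj}=F_{V_{ik}}(b_{i,j-1})-F_{V_{ik}}(b_{ij}),\qquad s_{ij}=F_{S_i}(b_{i,j-1})-F_{S_i}(b_{ij}).
\]
These numbers are nonnegative, by $F_{V_{ik}}\le R_{ik}$ and Lemma~\ref{lem:F}(i). They satisfy \eqref{eq:align} by (ii). By (iii) with constant $Q$,
\[
\sum_{j=0}^kr_{ikj}=R_{ik}-F_{V_{ik}}(b_{ik})\ge R_{ik}-\tfrac12\log5 .
\]
Let $\tau\ge0$. The sums in \eqref{eq:mac} telescope, so by monotonicity its left side is at most
\begin{equation}\label{eq:tele}
\sum_k\big(R_{ik}-F_{V_{ik}}(\tau-\Delta_{ik})\big)+F_{S_{\bar i}}(0)-F_{S_{\bar i}}(\tau).
\end{equation}
On the other hand, (i), (ii) and $\theta_{ik}<2$ give
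\[
F_{U_i+S_{\bar i}}(0)\le\tau+1+F_{U_i+S_{\bar i}}(\tau+1)\le\tau+1+\sum_kF_{V_{ik}}(\tau-\Delta_{ik})+F_{S_{\bar i}}(\tau).
\]
With \eqref{eq:fano1}, this bounds \eqref{eq:tele} by $\tau+1+\epsilon$.

Now replace every variable $x$ among the $r_{ikj}$ and $s_{ij}$ by $(x-1-\epsilon)^+$. This preserves \eqref{eq:align}. The left side of \eqref{eq:mac} either becomes zero or drops by at least $1+\epsilon$, so \eqref{eq:mac} now holds. Each user has lost at most $\frac12\log5+(K+1)(1+\epsilon)$, which is below $K+3$ for small $\epsilon$.
\end{proof}

The second upper bound applies when the ratios of a cell nearly satisfy an integer relation. If all strengths into receiver $2$ are at most $b$, then \eqref{eq:fano1} and Lemma~\ref{lem:F}(iii) give
\begin{equation}\label{eq:cell2}
\sum_kR_{2k}+F_{S_1}(0)\le b+c .
\end{equation}
A high rate in cell $2$ thus forces the sum of the signals of cell $1$ to have small entropy. The next lemma passes this on to other integer combinations. Up to the constant it is due to Wu, Shamai and Verd\'u \cite{WSV}, and Appendix~\ref{app:dil} recalls a proof.

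\begin{lemma}\label{lem:dil}
Let $X,Y$ be independent and take finitely many values in $\mathbb Z^N$. Let $m\ge1$, and let $\alpha,\beta$ be nonzero integers with $|\alpha|,|\beta|\le2^m$. Then
\[
H(\alpha X+\beta Y)\le H(X+Y)+37m\big(H(X+Y)-\tfrac12H(X)-\tfrac12H(Y)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:rel}
Let all strengths into receiver $2$ be at most $b$, and let $m\ge1$. Let $\bq\in\mathbb Z^K$ have support $T$, where $|T|\ge2$ and $\lambda_{1l}\le2$ for $l\in T$. Suppose that $\|\bq\|\le2^m$ and $|\bq\cdot\bl_1|\le2^{-b}$. If $G\ge0$ and some $\bR\in\cC(\bh,\bn)$ satisfies
\[
R_{1l}\ge r-G\quad(l\in T),\qquad\sum_kR_{2k}\ge b-r-G,
\]
then $r\le cm(G+1)$.
\end{lemma}
\begin{proof}
Drop the cell index from $V_{1l}$ and $\lambda_{1l}$, put $Q_l=\lfloor V_l\rfloor$, and fix $k\in T$. By \eqref{eq:fano2} and Lemma~\ref{lem:F}(iii), $H(Q_l)/N\ge r-G-c$ for $l\in T$. For $l\in T\setminus\{k\}$, Lemma~\ref{lem:F}(iv), (ii) and \eqref{eq:cell2} give
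\[
H(Q_l+Q_k)/N\le F_{S_1}(0)+c\le r+G+c .
\]
Lemma~\ref{lem:dil} then yields $H(q_kQ_l-q_lQ_k)/N\le r+cm(G+1)$. Next, we have the identity
\[
U_{1T}=\sum_{l\in T\setminus\{k\}}\frac{\lambda_l}{q_k}\,(q_kV_l-q_lV_k)+\frac{\bq\cdot\bl_1}{q_k}\,V_k .
\]
The last term has power at most $4$. Replacing every $V$ by its floor changes each coordinate of the sum by at most $K2^{m+2}$. We apply Lemma~\ref{lem:F}(iii) with $Q=(q_kQ_l-q_lQ_k)_{l\in T\setminus\{k\}}$, and then \eqref{eq:fano2}, to obtain
\[
|T|(r-G)\le(|T|-1)\big(r+cm(G+1)\big)+m+c .
\]
The claim follows.
\end{proof}

\section{Analysis of the Gap}\label{sec:gap}
\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:fixed}
If $\omega(\bh)<\infty$, Lemma~\ref{lem:ach} with $L=0$ and $w=1+\omega(\bh)$ gives the upper bound.

For the lower bound, assume that $G:=\Gamma^*(\bh)<\infty$. Take any $\bn$ and, by symmetry, consider cell $1$, whose index we drop from $\lambda$, $\theta$ and $\Delta$. Let $\bq$ have pivot $k$ and $\|\bq\|\le2^m$. Let $g\ge1$ be an integer with $|\bq\cdot\bl|\le2^{-Kg}\lambda_k$. We will show that
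\begin{equation}\label{eq:g}
g\le cm(G+1).
\end{equation}
This implies $\psi_{1k}(m)\le cm(G+1)$, and hence $\omega(\bh)\le c(G+1)$.

Put $\bl'=2^{-\Delta_k}\bl$, so that $\lambda'_l\le\lambda'_k=\theta_k<2$ on the support of $\bq$. The support has at most $K-1$ elements besides $k$. So for some $p\in\{0,\dots,K-1\}$, the interval $[2^{-(p+1)g}\theta_k,\,2^{-pg}\theta_k)$ contains no $\lambda'_l$ with $q_l\ne0$. Let $T$ be the part of the support on which $\lambda'_l\ge2^{-pg}\theta_k$, and let $\bq'$ be the restriction of $\bq$ to $T$. Set
\[
b:=(p+1)g-m-K-1,\qquad r:=(g-m-K-3)/K .
\]
If $r\le0$, then \eqref{eq:g} holds, so let $r>0$. We have
\[
|\bq'\cdot\bl'|\le K2^{m+1-(p+1)g}\le2^{-b}.
\]
As $b\ge1$ and $\lambda'_k>\frac12$, this forces $|T|\ge2$. For $l\in T$ we have $\Delta_l-\Delta_k>-pg-2$, and hence $b+\Delta_l-\Delta_k>Kr$. In particular, $b>Kr$.

Now choose new strengths. Put $b_{1l}=a_{2l}=b$ and $b_{2l}=0$ for all $l$. Put $a_{1l}=b+\Delta_l-\Delta_k$ for $l\in T$, and $a_{1l}=0$ otherwise. On $T$, the new ratios of cell $1$ are the $\lambda'_l$. Take $s_{11}=r$, $r_{1l1}=r$ for $l\in T$ and $r_{210}=b-r$, and let all other variables be zero. Receiver $1$ sees a total of at most $Kr$, at levels above $Kr$. Receiver $2$ sees a total of $b$, at level $b$. So \eqref{eq:align} and \eqref{eq:mac} hold. Some tuple in the capacity region lies within total distance $G$ of this point. Lemma~\ref{lem:rel}, applied to $\bq'$, gives $r\le cm(G+1)$, which proves \eqref{eq:g}.

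The last assertion of the theorem follows from the next lemma, proved in Appendix~\ref{app:dio}.\hfill$\blacksquare$

\begin{lemma}\label{lem:dio}
We have $\omega(\bh)<\infty$ if and only if $\bt_1$ and $\bt_2$ are Diophantine.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:outage}
Let $w=4K^2+2$, and define
\[
L_i^*(\bh):=\sup_{\bn,\,m}\big(\Psi_i(m)-wm\big)^+ .
\]
The following estimate is proved in Appendix~\ref{app:out}.

\begin{lemma}\label{lem:out}
For every $\delta\in(0,1]$ there is a set $B$ of measure at most $\delta$ outside which
\[
L_1^*+L_2^*\le\log(1/\delta)+c\log\big(2+\log(1/\delta)\big).
\]
\end{lemma}

For $\bh\notin B$ and any $\bn$, apply Lemma~\ref{lem:ach} with $L_i=L_i^*(\bh)$. Both $\sqrt L$ and $\log(2+\log(1/\delta))$ are at most $c\sqrt{\log(2/\delta)}$, so the claim follows.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sym}}\label{sec:sym}
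Appendix~\ref{app:sym} verifies that, for symmetric $\bn$, the largest sum rate in $\cP(\bn)$ is $D$. Part (a) therefore follows from Theorems~\ref{thm:outer} and \ref{thm:main}(a), and sufficiency in (c) from Theorems~\ref{thm:outer} and \ref{thm:fixed}. Part (b) is shown in Section~\ref{sec:half}.

For necessity in (c), suppose that $D-C_\Sigma\le G$ for all symmetric $\bn$, where $G\ge0$. Take $n_1=n_2=n_I=n$, so that $D=4n/3$ and $\bl_i=\bt_i$. In $\cP(\bn)$, layer $0$ has rate zero, so by \eqref{eq:align} and \eqref{eq:mac} any three of the four rates add up to at most $n$. By Theorem~\ref{thm:outer}, every entry of a tuple attaining $C_\Sigma$ is then at least $n/3-G-15$.

Suppose that $\bq$ has two nonzero entries, $\|\bq\|\le2^m$ and $|\bq\cdot\bt_1|\le2^{-n}$. Lemma~\ref{lem:rel} with $b=n$, $r=n/3$ and $2G+30$ in place of $G$ gives $n\le cm(G+1)$. If $\bq$ has one nonzero entry, then $|\bq\cdot\bt_1|>\frac12$. Hence $\bt_1$ is Diophantine, and by symmetry so is $\bt_2$.\hfill$\blacksquare$

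\section{On the Factor One Half}\label{sec:half}
A single example proves part (b) of Theorems~\ref{thm:main} and \ref{thm:sym}. For an integer $g\ge1$, let all direct strengths be $2g$ and all cross strengths $3g$. The choice $r_{i11}=r_{i21}=s_{i1}=g$ in both cells, with all other variables zero, gives a point of $\cP(\bn)$ with sum rate $4g$. For $K=2$ we have $D=4g$.

Suppose that
\begin{equation}\label{eq:close}
|\theta_{11}-\theta_{12}|\le2^{-2g}.
\end{equation}
Then the first two users of cell $1$ behave like a single user. Indeed,
\[
U_{1\{1,2\}}=\lambda_{11}(V_{11}+V_{12})+(\lambda_{12}-\lambda_{11})V_{12},
\]
where $\lambda_{11}<1$ and the last term has power at most $4$. With $Q=\lfloor V_{11}+V_{12}\rfloor$, inequality \eqref{eq:fano2} and Lemma~\ref{lem:F}(iii), (iv), (ii) give
\[
R_{11}+R_{12}\le H(Q)/N+c\le F_{S_1}(0)+c .
\]
By \eqref{eq:cell2}, every tuple in the capacity region has $R_{11}+R_{12}+\sum_kR_{2k}\le3g+c$. Thus $\Gamma\ge g-c$, and $C_\Sigma\le D-g+c$ for $K=2$.

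Condition \eqref{eq:close} holds whenever $h^2_{11},h^1_{12},h^2_{12}\in[1.4,1.5]$ and $|h^1_{11}-h^2_{11}\theta_{12}|\le2^{-2g-2}$. All such $h^1_{11}$ lie in $(1,2)$, so \eqref{eq:close} holds on a set of measure larger than $2^{-2g-11}$. Take $g=\lfloor\frac12(\log(1/\delta)-11)\rfloor$. If $g\ge1$, both claims follow. Otherwise $\log(1/\delta)<13$, and the claims hold for all $\bh$, because $\Gamma\ge0$ and, for $K=2$, $C_\Sigma\le D+20$.\hfill$\blacksquare$

In this example, a coincidence in $2g$ bits of the gains costs $g$ bits of rate. The matching factor in the achievable scheme comes from Lemma~\ref{lem:short}, where it reflects that a cancellation involves at least two users.

\section{Conclusions}
For two cells with $K$ users each, the polytope $\cP(\bn)$ describes the capacity region to within a bounded gap at all link strengths exactly when the fine gain ratios of both cells are Diophantine. Outside a single set of measure at most $\delta$, the gap is at most $(\frac12+o(1))\log(1/\delta)$, and in the worst case over the strengths this leading term is optimal. We have not determined the true size of the remainder $O(\sqrt{\log(2/\delta)})$, nor the capacity region for gains that are not Diophantine. The scheme also uses that each user disturbs only one receiver, so it does not cover three or more cells.

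\appendices
\section{Proof of the Counting Lemmas}\label{app:count}
For a desired group, $\bA$ is a positive multiple of the restriction of $\bl_i$ to $T$. By \eqref{eq:psi}, every $\bq\in\mathbb Z^T$ with pivot $k$ and $\|\bq\|\le2^m$ therefore satisfies
\begin{equation}\label{eq:basic}
|\bq\cdot\bA|\ge2^{-\psi_{ik}(m)}A_k .
\end{equation}
We call $\bv\in\mathcal D_e$ \emph{small} if it is counted in $J_e(\tau)$. For a desired stream this means $|\bv\cdot\bA|\le2^{\tau+\ell}$.

\begin{proof}[Proof of Lemma~\ref{lem:long}]
For an interfering group whose item has level $t$,
\[
J_e(\tau)\le\min\{2K2^\ell,\ 1+2^{1+\ell-t+\tau}\}\le3K\,2^{(\ell-(t-\tau)^+)^+},
\]
and the claim follows from $d\ge2$.

Now take a desired group with $\ell\ge m_0$. Put $\chi_k=\log A_k-\tau$ and $g=(\xi+K+1)\ell$. For some $p\in\{0,\dots,K\}$, the interval $(pg,(p+1)g]$ contains none of the $\chi_k$. Call user $k$ \emph{low} if $\chi_k\le pg$, and \emph{high} otherwise.

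Let $\bv$ be small, and let $\bv'$ be its restriction to the high users. If $\bv'\ne0$, then \eqref{eq:basic} and \eqref{eq:m0} on the left, and the triangle inequality on the right, give
\[
2^{\tau+(p+1)g-\xi\ell}<|\bv'\cdot\bA|\le2^{\tau+\ell}+K2^{\ell+\tau+pg}\le2^{\tau+pg+\ell+K}.
\]
This says that $g<\xi\ell+\ell+K$, which is false. So every small vector vanishes on the high users. If there is no low user, then $J_e(\tau)=1$ and we are done.

Otherwise let there be $K'$ low users, and let $k$ be the one with the largest $\chi_k$. Put $\chi=\chi_k^+\le Kg$. Each other low coordinate has at most $2^{\ell+1}$ values. Once these are fixed, the number of choices for $v_k$ is at most
\[
\min\{2^{\ell+1},\ 1+2^{1+\ell-\chi_k}\}\le3\cdot2^{\ell-\min(\ell,\chi)} .
\]
We have $d\ell\ge2K^2g\ge2K\chi$ and $d\ge2K$, so $d\min(\ell,\chi)\ge2K\chi$. Therefore
\[
d\log J_e(\tau)\le K'd\ell-2K\chi+cd\le\sum_{l\text{ low}}(d\ell-2\chi_l^+)+cd ,
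\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Put $m_1=2K^2m_0$. Let $\eta_1\ge\eta_2$ be the two largest of the $K$ numbers $m_1+\psi_{ik}(m_1)$, counted with multiplicity. By the hypothesis of Lemma~\ref{lem:ach} and \eqref{eq:m0},
\[
\eta_1+\eta_2\le2m_1+L_i+wm_1\le L_i+6K^2\xi .
\]
Fix a short group and $\tau$, and let $p$ be the dimension of the span of the small vectors. We may assume $p\ge1$. Let $\mathbf V$ be a matrix whose rows are $p$ independent small vectors, with the columns in $\prec$-decreasing order. Let $\Pi\subset T$ be its set of pivot columns, so that $\mathbf V_\Pi^{-1}\mathbf V$ is its reduced row echelon form. A vector in the span is determined by its coordinates in $\Pi$, so $\log J_e(\tau)\le(\ell+1)p$. It is therefore enough to prove that
\begin{equation}\label{eq:rank}
2p\le|T_1|+|T_2|,\qquad\text{where }T_\alpha:=\{k\in T:\log A_k\le\tau+\eta_\alpha\}.
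\end{equation}

Denote the rows of $\operatorname{adj}(\mathbf V_\Pi)\mathbf V$ by $\bq^k$, $k\in\Pi$. The integer vector $\bq^k$ has pivot $k$ and vanishes on $\Pi\setminus\{k\}$. It is a combination of $p$ small vectors with coefficients of modulus at most $(p-1)!\,2^{(p-1)\ell}$. Since $p!\,2^{p\ell}\le2^{m_1}$, we get
\[
\|\bq^k\|\le2^{m_1},\qquad|\bq^k\cdot\bA|\le2^{\tau+m_1}.
\]
By \eqref{eq:basic}, $\log A_k\le\tau+m_1+\psi_{ik}(m_1)$ for $k\in\Pi$. Hence $\Pi\subset T_1$, and at most one element of $\Pi$ lies outside $T_2$. If there is none, \eqref{eq:rank} holds.

If $k\in\Pi\setminus T_2$, then $A_k>2^{\tau+m_1}\ge|\bq^k\cdot\bA|$. So $\bq^k$ has a second nonzero coordinate $l$. Necessarily $l\notin\Pi$ and $A_l\le A_k$, whence $l\in T_1$. Thus $|T_1|\ge p+1$ and $|T_2|\ge p-1$, and \eqref{eq:rank} holds again.
\end{proof}

\section{Proof of Lemma~\ref{lem:dil}}\label{app:dil}
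The entropic Ruzsa distance is $\mathrm d(X,Y)=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. It is nonnegative and symmetric, it satisfies the triangle inequality, and $\mathrm d(X,-Y)\le3\,\mathrm d(X,Y)$ \cite{Tao}. On $\mathbb Z^N$ it does not change when both arguments are multiplied by the same nonzero integer. So, for nonzero integers, $f(\alpha):=\mathrm d(X,\alpha X)$ satisfies $f(\alpha\beta)\le f(\alpha)+f(\beta)$ and $f(-1)\le3f(1)$.

Let $X_1,X_2,X_3$ be independent copies of $X$, and let $\alpha,\beta\ge1$. Each of the pairs $(X_1-\alpha X_2-\beta X_3,\ X_2-X_3)$ and $(X_1,X_2)$ determines $X_1-(\alpha+\beta)X_2$. Together they determine all three copies. Submodularity gives
\[
H(X_1-(\alpha+\beta)X_2)\le H(X_1-\alpha X_2-\beta X_3)+f(1).
\]
The entropy on the right is at most $H(X)+f(\alpha)+f(\beta)$, because $I(X_3;X_1-\alpha X_2-\beta X_3)\le I(X_3;X_1-\beta X_3)$. Hence $f(\alpha+\beta)\le f(\alpha)+f(\beta)+f(1)$. It follows that
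\[
f(2\alpha)\le f(\alpha)+3f(1),\qquad f(2\alpha+1)\le f(\alpha)+5f(1).
\]
Induction on the binary digits, followed if needed by a change of sign, gives $f(\alpha)\le(4+5m)f(1)\le9mf(1)$ for $0<|\alpha|\le2^m$.

Put $\sigma=\mathrm d(X,-Y)$. The triangle inequality gives $f(1)\le2\sigma$, and the same bounds hold with $-Y$ in place of $X$. For $\alpha,\beta$ as in the lemma, therefore,
\[
\mathrm d(\alpha X,-\beta Y)\le\mathrm d(\alpha X,X)+\sigma+\mathrm d(-Y,-\beta Y)\le37m\sigma .
\]
Since $\frac12H(X)+\frac12H(Y)\le H(X+Y)$, the lemma follows.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:dio}}\label{app:dio}
Suppose that $\omega=\omega(\bh)<\infty$. Take all $\Delta_{ik}=0$ and $m=\max\{1,\lceil\log\|\bq\|\rceil\}\le\log(2\|\bq\|)$. Then $|\bq\cdot\bt_i|\ge2^{-1-\omega m}\ge(2\|\bq\|)^{-\omega-1}$, so $\bt_i$ is Diophantine.

Conversely, let $\bt=\bt_i$ be Diophantine with exponent $\kappa$, and let $0<\|\bq\|\le2^m$. The ratio in \eqref{eq:psi} is unchanged by a common shift of the $\Delta_l$. So we may assume that their maximum over the support of $\bq$ is $0$. Define
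\[
g_0=0,\qquad g_{p+1}=(2\kappa+K+4)(g_p+m).
\]
For some $p\in\{0,\dots,K-1\}$, the interval $(g_p,g_{p+1}]$ contains no $-\Delta_l$ with $q_l\ne0$.

The terms of $\bq\cdot\bl$ with $-\Delta_l\le g_p$ add up to $2^{-g_p}\bq'\cdot\bt$, where $\bq'$ is a nonzero integer vector with $\|\bq'\|\le2^{m+g_p}$. This sum has modulus at least $2^{-(2\kappa+1)(m+g_p)}$. The other terms contribute at most $K2^{m+1-g_{p+1}}$, which is at most half of that bound. Hence $|\bq\cdot\bl|\ge2^{-g_K}$. As $\lambda_l<2$ on the support, $\psi_{ik}(m)\le1+g_K$ for all $k$ and $\bn$. Finally, $g_K/m$ depends only on $\kappa$ and $K$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:out}}\label{app:out}
Let $\bh$ be uniform on $(1,2]^{4K}$. Then the $\theta_{ik}$ are independent and have densities at most $2$. Put $\epsilon=1/(2+\log(1/\delta))$ and $p=1-\epsilon\ge\frac12$. Fix a cell and drop its index. Fix $m$ and an ordering of the users, which we write as $1,\dots,K$. Define
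\[
E_k:=\Big\{\frac1{q_k}\sum_{l<k}q_l2^{-g_l}\theta_l:\ q_l,g_l\in\mathbb Z,\ |q_1|,\dots,|q_k|\le2^m,\ q_k\ne0,\ g_l\ge-1\Big\}
\]
and $Y_k:=\operatorname{dist}(\theta_k,E_k)$. Since $0\in E_k$, we have $Y_k<2$. If $\bn$ is such that $\prec$ is the chosen ordering, then $\Delta_l-\Delta_k\le1$ for $l<k$. Therefore
\begin{equation}\label{eq:Y}
2^{\psi_k(m)}\le2/Y_k ,
\end{equation}
and the right side does not depend on $\bn$.

Let $u\ge0$ be an integer. Deleting the terms with $g_l>u+m+K$ moves a point of $E_k$ by at most $2^{-u}$. The number of points that can result is at most
\[
2^{(m+2)K}(u+m+K+2)^{K-1}\le c\,2^{2Km}(u+1)^{K-1},
\]
and they depend only on $\theta_1,\dots,\theta_{k-1}$. Thus
\[
\Pr\{Y_k\le2^{1-u}\mid\theta_1,\dots,\theta_{k-1}\}\le c\,2^{2Km}(u+1)^{K-1}2^{-u}.
\]
In particular, $Y_k>0$ almost surely. Splitting according to $2^{-u}<Y_k\le2^{1-u}$ gives
\[
\E\big[(2/Y_k)^p\mid\theta_1,\dots,\theta_{k-1}\big]\le c\,2^{2Km}\sum_{u\ge0}(u+1)^{K-1}2^{-\epsilon u}\le c\,2^{2Km}\epsilon^{-K}.
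\]
We integrate $\prod_k(2/Y_k)^p$ over $\theta_K,\dots,\theta_1$ in turn, and sum over the $K!$ orderings. By \eqref{eq:Y},
\[
\E\sup_{\bn}2^{p\Psi(m)}\le c\,2^{2K^2m}\epsilon^{-K^2}.
\]
Since $pw\ge2K^2+1$, it follows that
\[
\E\,2^{pL_i^*}\le1+c\,\epsilon^{-K^2}\sum_{m\ge1}2^{2K^2m-pwm}\le c\,\epsilon^{-K^2}.
\]
The variable $L_i^*$ is a measurable function of $\bt_i$ alone, so $L_1^*$ and $L_2^*$ are independent. By Markov's inequality, $2^{p(L_1^*+L_2^*)}\le c\,\epsilon^{-2K^2}/\delta$ outside a set $B$ of measure at most $\delta$. Taking logarithms and using $1/p=1+1/(1+\log(1/\delta))$ completes the proof.\hfill$\blacksquare$

\section{Verification of the Symmetric Sum Rate}\label{app:sym}
Put $\alpha=\max(n_p,n_I)$ and $\beta=\max(n_p,n_2)$, and note that $\max(n_1,n_I)=n_p+n_I$. By convexity, the largest sum rate in $\cP(\bn)$ is attained with the same variables in both cells. In one cell, let $p$ be the total rate of layer $0$ and $\rho_k$ the remaining rate of user $k$. Let $s=s_{i1}+s_{i2}\ge\max(\rho_1,\rho_2)$ and $\rho=p+\rho_1+\rho_2$. Condition \eqref{eq:mac} implies
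\begin{equation}\label{eq:six}
\begin{gathered}
\rho+s\le n_p+n_I,\qquad p+s\le\alpha,\qquad p\le n_p,\qquad p+\rho_2\le\beta,\\
\rho\le n_1,\qquad p+\rho_2+s\le\max(\alpha,n_2).
\end{gathered}
\end{equation}
We have
\[
2\rho\le(\rho+s)+(p+s),\qquad3\rho\le2(\rho+s)+p,\qquad2\rho\le(\rho+s)+(p+\rho_2).
\]
These bound $2\rho$ by $D_1$, $D_2$ and $D_5$, respectively. The second line of \eqref{eq:six} bounds it by $D_3$ and $D_4$.

Conversely, let $\rho=D/2$. By \eqref{eq:D}, $\rho\ge n_p$. Choose
\begin{gather*}
s=\rho_1=\max\{\rho-\alpha,\ \rho-\beta,\ (\rho-n_p)/2\},\qquad p=\min\{n_p,\ \alpha-s\},\\
\rho_2=\rho-s-p=\max\{\rho-s-n_p,\ \rho-\alpha\}.
\end{gather*}
Then $0\le s\le\rho-n_p$, and the bounds $2\rho\le D_1,D_5,D_2$ give $\rho+s\le n_p+n_I$. Hence $s\le n_I$, $p\ge0$ and $0\le\rho_2\le s$. The other inequalities in \eqref{eq:six} hold by construction and by $2\rho\le D_3,D_4$. In addition,
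\[
\rho_2\le\max\{\beta-n_p,\ \max(\alpha,n_2)-\alpha\}\le n_2,\qquad
\rho_2+s=\max\{\rho-n_p,\ \rho+s-\alpha\}\le n_I .
\]
Set $r_{i10}=p$, $r_{i11}=s_{i1}=s$ and $r_{i21}=\rho_2$, and let all other variables be zero. Then \eqref{eq:align} holds. Since $n_1\ge\max(n_2,n_p)$, the left side of \eqref{eq:mac} is a partial sum of $p,\rho_2,s$, or it equals $\rho$ or $\rho+s$. The inequalities above bound each of these sums by the positive part of its highest level. So the point lies in $\cP(\bn)$ and has sum rate $D$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{ETW} R.~H. Etkin, D.~N.~C. Tse, and H.~Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, 2008.
\bibitem{SuhTse} C.~Suh and D.~Tse, ``Interference alignment for cellular networks,'' in \emph{Proc. 46th Allerton Conf.}, 2008.
\bibitem{BPT} G.~Bresler, A.~Parekh, and D.~Tse, ``The approximate capacity of the many-to-one and one-to-many Gaussian interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.
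\bibitem{Motahari} A.~S. Motahari, S.~Oveis-Gharan, M.~A. Maddah-Ali, and A.~K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.
\bibitem{EO} R.~H. Etkin and E.~Ordentlich, ``The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009.
\bibitem{WSV} Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~1, pp.~256--279, 2015.
\bibitem{NMA} U.~Niesen and M.~A. Maddah-Ali, ``Interference alignment: From degrees-of-freedom to constant-gap capacity approximations,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~8, 2013, arXiv:1112.4879.
\bibitem{OEN} O.~Ordentlich, U.~Erez, and B.~Nazer, ``The approximate sum capacity of the symmetric Gaussian $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, 2014, arXiv:1206.0197.
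\bibitem{FW} R.~Fritschek and G.~Wunder, ``On multiuser gain and the constant-gap sum capacity of the Gaussian interfering multiple access channel,'' arXiv:1705.04514, 2017.
\bibitem{CSBP} A.~Chaaban, A.~Sezgin, B.~Bandemer, and A.~Paulraj, ``On Gaussian multiple access channels with interference: Achievable rates and upper bounds,'' arXiv:1103.2501, 2011.
\bibitem{JC} H.~Joudeh and B.~Clerckx, ``On the optimality of treating inter-cell interference as noise in uplink cellular networks,'' arXiv:1809.03309, 2018.
\bibitem{PV} Y.~Pang and M.~K. Varanasi, ``A unified theory of multiple-access and interference channels via approximate capacity regions for the MAC-IC-MAC,'' arXiv:1604.02234, 2016.
\bibitem{DTD} A.~Dytso, D.~Tuninetti, and N.~Devroye, ``Interference as noise: Friend or foe?'' arXiv:1506.02597, 2015.
\bibitem{SB} D.~Stotz and H.~B\"olcskei, ``Characterizing degrees of freedom through additive combinatorics,'' arXiv:1506.01866, 2015.
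\bibitem{Kaufman} R.~Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika}, vol.~15, 1968.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
\bibitem{Tao} T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol.~19, no.~4, 2010, arXiv:0906.4387.
\end{thebibliography}

\end{document}
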